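# Stable Approximate Minimization of Weighted Tree Automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral methods reduce a weighted tree automaton by deleting the states attached to the small singular values of its Hankel matrix. The result depends discontinuously on the function being approximated, even where there is a spectral gap. We ask whether approximate minimization can be made *stable*, and we show that it can. On the space $\ell^2$ of square-summable tree functions, the gradient flow of the Hankel nuclear norm, run for time $\tau$, is a 1-Lipschitz map that lowers every Hankel singular value by at least $\tau$ or sends it to zero. It never adds a state, and it turns every $f\in\ell^2$, recognizable or not, into an automaton with at most $\|f\|^2/\tau^2$ states. It can be computed by repeatedly rescaling the states of the singular value tree automaton. From it we obtain, for every $k$, a 5-Lipschitz map into $k$-state automata whose worst-case error on the Schatten classes $1\le q<2$ is of optimal order among all methods, stable or not. We also prove that the Hankel nuclear norm has a subgradient precisely at the functions computed by singular value tree automata. Consequently, regularizing a locally Lipschitz loss by the nuclear norm of the infinite Hankel matrix always yields a finite automaton, of explicitly bounded size.

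## 1 Introduction

The smallest weighted tree automaton (WTA) computing a function $f$ has as many states as the rank of the Hankel matrix $\mathbf H_f$ [11]. Approximate minimization asks for a smaller automaton computing a function close to $f$. For strings, Balle, Panangaden and Precup [7] put the automaton in a canonical form with one state per singular value of $\mathbf H_f$, and then delete the last states. Rabusseau, Balle and Cohen [20] and Balle and Rabusseau [8] developed the corresponding form for trees, the *singular value tree automaton* (SVTA). Over one letter, an optimal approximation in spectral norm can also be computed [5].

These works bound the distance from the output to the input. They do not ask how the output moves when the input moves. This matters when the input is estimated from data, and even more when reduction is applied at every step of an iterative computation. In approximation theory, stability is formalized by requiring the approximation map to be Lipschitz [14]. SVTA truncation is not even continuous, and ties between singular values are not the only reason. A tree $t$ occurs $|t|$ times in the Hankel matrix, so a tiny weight on a large tree can take over the top of the spectrum (Example 6). Our question is the following.

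*Can the number of states of a WTA be reduced by a map that is Lipschitz in $\ell^2$, with a constant that depends neither on the automaton nor on the size of the trees?*

For matrices the standard answer is soft thresholding, which replaces each singular value $\mathfrak s$ by $(\mathfrak s-\tau)_+$. This is the proximal map of the nuclear norm, so it is nonexpansive [13]. The closest work to ours is by Bachmayr and Schneider [3] (see [2] for a recent application). They treat tensors on one fixed finite tree by soft thresholding at each edge in turn. That construction is not available for automata, where the same states serve at every node of infinitely many trees. The obvious substitutes also fail. Soft thresholding $\mathbf H_f$ destroys the Hankel structure. Shrinking the states of the SVTA once is discontinuous (Example 6). The proximal map of the Hankel nuclear norm is nonexpansive, but it can *increase* the number of states (Proposition 14).

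We show that the *gradient flow* of the Hankel nuclear norm has none of these defects. After the preliminaries of Section 2, our contributions are as follows.

- *We prove a variational inequality for the shrinking of an SVTA* in Section 3. It says that a simple rescaling of the states behaves like a step of the gradient flow, up to an error that telescopes.

- *We show that the flow is a soft thresholding operator for automata* in Section 4. It is nonexpansive, lowers all nonzero singular values at least at unit speed, and makes every square-summable function recognizable instantly. We give an algorithm for it whose error bound involves no spectral gap or condition number.

- *We construct a 5-Lipschitz approximate minimization with a prescribed number of states* in Section 5, and prove a matching lower bound for its error on Schatten classes.

- *We characterize the functions that have an SVTA by convex analysis* in Section 6, and bound the number of states produced by nuclear norm regularization.

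The Hankel nuclear norm is a common surrogate for the number of states, in system theory [16, 21, 10] and in the learning of string and tree automata [6, 4]. The guarantees we know of concern generalization, or recovery under assumptions on the target and the data [6, 15, 21, 22]. Our bound on the number of states needs no such assumptions. To our knowledge, our main results are new even for strings over one letter, that is, for $H_2$ reduction of scalar discrete-time linear systems.

## 2 Background and Preliminaries

For finite or infinite matrices, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. We use the inequalities
$$|\langle \mathbf X,\mathbf Y\rangle_F|\le\|\mathbf X\|_{\rm op}\|\mathbf Y\|_*\qquad\text{and}\qquad 2\|\mathbf{XY}\|_*\le\|\mathbf X\|_F^2+\|\mathbf Y\|_F^2 .$$
We write $\preceq$ for the positive semidefinite order and $x_+=\max\{x,0\}$.

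### 2.1 Trees, Automata and Hankel Matrices

Fix a finite ranked alphabet. Let $\mathfrak T$ be its set of trees and $\mathfrak C$ its set of contexts, which are trees with one hole $*$. The size $|t|$ is the number of nodes, and the *drop* of a context is the depth of its hole. The factorizations $t=c[t']$ are in bijection with the nodes of $t$. Let $\ell^2=\ell^2(\mathfrak T)$, with norm $\|\cdot\|$, and let $\delta_t$ be the indicator function of $t$.

A WTA $A$ with $n$ states consists of a vector $\boldsymbol\alpha\in\mathbb R^n$ and a matrix $\mathbf A^\sigma\in\mathbb R^{n\times n^p}$ for each symbol $\sigma$ of arity $p\ge0$. It computes $f_A(t)=\boldsymbol\alpha^\top\boldsymbol\omega(t)$, where
$$\boldsymbol\omega(\sigma(t_1,\dots,t_p))=\mathbf A^\sigma\big(\boldsymbol\omega(t_1)\otimes\cdots\otimes\boldsymbol\omega(t_p)\big).$$
Running this recursion on a context $c$ with a variable vector in the hole defines a matrix $\boldsymbol\Xi(c)$, and $\boldsymbol\omega(c[t])=\boldsymbol\Xi(c)\boldsymbol\omega(t)$. Put $\boldsymbol\alpha(c)=\boldsymbol\Xi(c)^\top\boldsymbol\alpha$.

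The Hankel matrix of $f:\mathfrak T\to\mathbb R$ is $\mathbf H_f(c,t)=f(c[t])$. Its rank, written $\operatorname{rank}(f)$, is the least number of states needed to compute $f$ [11]. The function is *recognizable* when this number is finite. We have $\mathbf H_{f_A}=\mathbf{PS}$, where $\mathbf P$ has rows $\boldsymbol\alpha(c)^\top$ and $\mathbf S$ has columns $\boldsymbol\omega(t)$.

For arbitrary $f$, let $\mathfrak s_j(f)\in[0,\infty]$ be the supremum of the $j$th singular values of the finite submatrices of $\mathbf H_f$. These are the usual singular values when $\mathbf H_f$ is compact, and exactly $\operatorname{rank}(f)$ of them are nonzero. Both $\mathfrak s_j$ and the rank are lower semicontinuous under pointwise convergence. Counting factorizations gives
$$\sum_j\mathfrak s_j(f)^2=\|\mathbf H_f\|_F^2=\sum_{t}|t|\,f(t)^2 . \tag{1}$$

The *Hankel nuclear norm* is $J(f)=\sum_j\mathfrak s_j(f)$. It is the supremum of the nuclear norms of the finite submatrices, so it is convex and lower semicontinuous on $\ell^2$. It is finite on the dense set of finitely supported functions.

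### 2.2 Singular Value Tree Automata

Let $\mathcal B$ be the set of recognizable functions for which (1) is finite, or equivalently for which $J$ is finite. A function $f\in\mathcal B$ of rank $n$ has a singular value decomposition $\mathbf H_f=\mathbf{UDV}^\top$ with $\mathbf D=\operatorname{diag}(\mathfrak s_1,\dots,\mathfrak s_n)$. By [8, Theorem 2], some minimal WTA for $f$ has $\mathbf P=\mathbf{UD}^{1/2}$ and $\mathbf S=\mathbf D^{1/2}\mathbf V^\top$. This is an SVTA, and $\mathcal B$ is exactly the set of functions that have one. Both Gramians $\mathbf P^\top\mathbf P$ and $\mathbf{SS}^\top$ of an SVTA equal $\mathbf D$.

With $p$ denoting the arity of $\sigma$, define
$$\Phi(\mathbf X)=\sum_\sigma\mathbf A^\sigma\mathbf X^{\otimes p}\mathbf A^{\sigma\top},\qquad
\mathcal L_{\mathbf X,\mathbf Y}(\mathbf Z)=\sum_\sigma\sum_{i=1}^p\mathbf A^\sigma\big(\mathbf X^{\otimes(i-1)}\otimes\mathbf Z\otimes\mathbf Y^{\otimes(p-i)}\big)\mathbf A^{\sigma\top}.$$
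Let $\mathcal L^*_{\mathbf X,\mathbf Y}$ be the adjoint of $\mathcal L_{\mathbf X,\mathbf Y}$ for the trace inner product. On positive semidefinite arguments, all three maps have positive semidefinite values and are monotone in each argument.

Splitting trees at the root, and contexts at the parent of the hole, gives the Gramian equations of [8, Theorem 4]. For an SVTA they read
$$\mathbf D=\Phi(\mathbf D),\qquad \mathbf D=\boldsymbol\alpha\boldsymbol\alpha^\top+\mathcal L^*_{\mathbf D,\mathbf D}(\mathbf D). \tag{2}$$
Changing one tensor factor at a time gives
$$\Phi(\mathbf Y)-\Phi(\mathbf X)=\mathcal L_{\mathbf X,\mathbf Y}(\mathbf Y-\mathbf X). \tag{3}$$

### 2.3 Gradient Flows

When $J(f)<\infty$, a *subgradient* of $J$ at $f$ is a function $\xi\in\ell^2$ with $J(g)\ge J(f)+\langle\xi,g-f\rangle$ for all $g\in\ell^2$. The next result holds for every lower semicontinuous convex functional with dense domain in a Hilbert space.

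**Theorem 1** ([12, Theorems 3.1 and 3.2])**.** *For each $f\in\ell^2$ there is a unique continuous curve $u:[0,\infty)\to\ell^2$ with $u(0)=f$, locally Lipschitz on $(0,\infty)$, such that for every $\tau>0$ the right derivative $u'(\tau)$ exists and $-u'(\tau)$ is a subgradient of $J$ at $u(\tau)$. The speed $\|u'(\tau)\|$ is nonincreasing, and $J(u(a))-J(u(b))=\int_a^b\|u'\|^2$ for $0<a\le b$. The maps $\mathcal S_\tau:f\mapsto u(\tau)$ form a semigroup of nonexpansive maps.*

We need two standard consequences (compare [1, Chapter 4]).

**Lemma 2.** *Let $f,g\in\ell^2$ and $\tau>0$, and let $u$ be the curve starting at $f$. Then*
$$\|\mathcal S_\tau f-g\|^2+\tau^2\|u'(\tau)\|^2\le\|f-g\|^2+2\tau\big(J(g)-J(\mathcal S_\tau f)\big), \tag{4}$$
$$\|f-\mathcal S_\tau f\|^2\le\tau\big(J(f)-J(\mathcal S_\tau f)\big). \tag{5}$$

*Proof.* For almost every $r\in(0,\tau)$,
$$\tfrac12\tfrac{d}{dr}\|u(r)-g\|^2\le J(g)-J(u(r))\le J(g)-J(u(\tau))-(\tau-r)\|u'(\tau)\|^2 .$$
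Integrating gives (4). Taking $g=f$ shows that $J(u(a))\le J(f)$ for all $a>0$. Hence $\int_0^\tau\|u'\|^2\le J(f)-J(u(\tau))$, and (5) follows by Cauchy–Schwarz. □

This general theory says nothing about rank. The connection with automata is made in the next section.

## 3 Soft Truncation of an SVTA

Truncation multiplies each state of an SVTA by 0 or 1. We allow the factors in between.

**Definition 3.** *Let $A$ be an SVTA for $f\in\mathcal B$, and let $\boldsymbol\Theta=\operatorname{diag}(\theta_1,\dots,\theta_n)$ with $1\ge\theta_1\ge\dots\ge\theta_n\ge0$. The* damping *of $A$ by $\boldsymbol\Theta$ is the WTA $\hat A$ with the same vector $\boldsymbol\alpha$ and with matrices $\boldsymbol\Theta\mathbf A^\sigma$ for all symbols, leaves included. For $\eta>0$, the* soft truncation *$\mathcal T_\eta f$ is the function computed by $\hat A$ when $\theta_j=(1-\eta/\mathfrak s_j)_+$.*

Two SVTA for $f$ are conjugate by an orthogonal matrix commuting with $\mathbf D$, so $\mathcal T_\eta f$ depends only on $f$ and $\eta$. Ordinary truncation to $r$ states is the damping with $\theta_j=1$ for $j\le r$ and $\theta_j=0$ otherwise.

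**Proposition 4.** *Let $f\in\mathcal B$, and let $h$ be computed by a damping of its SVTA. Let $g\in\ell^2$ satisfy $J(g)<\infty$.*

*(a) We have $h\in\mathcal B$, $\operatorname{rank}(h)\le n$, and $\mathfrak s_j(h)\le\theta_j\mathfrak s_j$ for all $j\le n$.*

*(b) We have $|\langle f-h,g\rangle|\le J(g)\,\max_j(1-\theta_j)\mathfrak s_j$.*

*(c) If $h=\mathcal T_\eta f$, then*
$$\|h-g\|^2\le\|f-g\|^2+2\eta\big(J(g)-J(h)\big)+2\eta\big(J(f)-J(h)\big). \tag{6}$$

*(d) If $h$ is the truncation to $r$ states, then $\|f-h\|^2\le\sum_{j>r}\mathfrak s_j^2$.*

The main point is (6), which should be compared with (4). Part (d) is only a tool for us. It is the tree version, conjectured in [8, Section 7], of bounds for strings [7] and for a fixed tree [17].

The proof rests on a hybrid of the two automata, described in the next lemma. Hats denote objects attached to $\hat A$. The bounds on the Gramians of $\hat A$ adapt the Lyapunov argument used for balanced truncation [19].

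**Lemma 5.** *There is a matrix $\mathbf B\in\mathbb R^{\mathfrak C\times n}$ such that, with $\boldsymbol\Gamma=\mathbf B(\mathbf I-\boldsymbol\Theta)\mathbf S$,*
$$\hat{\mathbf S}\hat{\mathbf S}^\top\preceq\boldsymbol\Theta\mathbf D\boldsymbol\Theta,\qquad \hat{\mathbf P}^\top\hat{\mathbf P}\preceq\mathbf B^\top\mathbf B\preceq\mathbf D, \tag{7}$$
$$f(t)-h(t)=\sum_{c[t']=t}\boldsymbol\Gamma(c,t')\quad\text{for all }t\in\mathfrak T, \tag{8}$$
$$\|f\|^2-\|h\|^2\ge\operatorname{tr}\big(\mathbf B^\top\mathbf B\,(\mathbf D-\boldsymbol\Theta\mathbf D\boldsymbol\Theta)\big). \tag{9}$$

*Proof.* The maps $\Phi$ and $\mathcal L$ always refer to $A$. Since $\boldsymbol\Theta$ and $\mathbf D$ are diagonal, $\boldsymbol\Theta\mathbf D\boldsymbol\Theta\preceq\mathbf D$.

Let $\mathbf X_m$ be the sum of $\hat{\boldsymbol\omega}(t)\hat{\boldsymbol\omega}(t)^\top$ over the trees of depth less than $m$. Then $\mathbf X_0=\mathbf 0$ and $\mathbf X_{m+1}=\boldsymbol\Theta\Phi(\mathbf X_m)\boldsymbol\Theta$. Induction and (2) give $\mathbf X_m\preceq\boldsymbol\Theta\mathbf D\boldsymbol\Theta$. The limit $\mathbf X=\hat{\mathbf S}\hat{\mathbf S}^\top$ therefore exists, obeys the same bound, and satisfies $\mathbf X=\boldsymbol\Theta\Phi(\mathbf X)\boldsymbol\Theta$.

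We define the rows $\boldsymbol\beta(c)^\top$ of $\mathbf B$ by induction on the drop. Put $\boldsymbol\beta(*)=\boldsymbol\alpha$. For $c'=c[\sigma(t_1,\dots,t_{i-1},*,t_{i+1},\dots,t_p)]$, put
$$\boldsymbol\beta(c')^\top=\boldsymbol\beta(c)^\top\boldsymbol\Theta\mathbf A^\sigma\big(\hat{\boldsymbol\omega}(t_1)\otimes\cdots\otimes\hat{\boldsymbol\omega}(t_{i-1})\otimes\mathbf I\otimes\boldsymbol\omega(t_{i+1})\otimes\cdots\otimes\boldsymbol\omega(t_p)\big).$$
Thus $\hat A$ is used on the path from the root to the hole and to its left, and $A$ is used to its right.

Let $\mathcal M(\mathbf Z)=\boldsymbol\Theta\,\mathcal L_{\mathbf X,\mathbf D}(\mathbf Z)\,\boldsymbol\Theta$. Summing over the side trees, and using induction on $m$, gives
$$\sum_{\operatorname{drop}(c)=m}\boldsymbol\beta(c)^\top\mathbf Z\,\boldsymbol\beta(c)=\boldsymbol\alpha^\top\mathcal M^m(\mathbf Z)\,\boldsymbol\alpha\qquad(\mathbf Z\succeq\mathbf 0).$$
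So the sum $\mathbf Y_m$ of $\boldsymbol\beta(c)\boldsymbol\beta(c)^\top$ over the contexts of drop less than $m$ satisfies
$$\mathbf Y_0=\mathbf 0,\qquad \mathbf Y_{m+1}=\boldsymbol\alpha\boldsymbol\alpha^\top+\mathcal L^*_{\mathbf X,\mathbf D}(\boldsymbol\Theta\mathbf Y_m\boldsymbol\Theta).$$
The corresponding partial sums $\hat{\mathbf Y}_m$ of $\hat{\mathbf P}^\top\hat{\mathbf P}$ satisfy the same recursion with $\mathcal L^*_{\mathbf X,\mathbf X}$. Since $\mathbf X\preceq\mathbf D$, induction and (2) give $\hat{\mathbf Y}_m\preceq\mathbf Y_m\preceq\mathbf D$. This proves (7).

For (8), list the nodes of $t$ in preorder and switch them from $\mathbf A^\sigma$ to $\boldsymbol\Theta\mathbf A^\sigma$ one at a time. The output changes from $f(t)$ to $h(t)$. Consider the node with factorization $t=c[t']$. The nodes switched before it are its ancestors and the nodes to the left of the path. Switching it therefore changes the output from $\boldsymbol\beta(c)^\top\boldsymbol\omega(t')$ to $\boldsymbol\beta(c)^\top\boldsymbol\Theta\,\boldsymbol\omega(t')$, a decrease of $\boldsymbol\Gamma(c,t')$.

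For (9), put $\mathbf C=\mathbf D-\boldsymbol\Theta\mathbf D\boldsymbol\Theta\succeq\mathbf 0$. By (2) and (3),
$$\mathbf D-\mathbf X=\mathbf C+\boldsymbol\Theta\big(\Phi(\mathbf D)-\Phi(\mathbf X)\big)\boldsymbol\Theta=\mathbf C+\mathcal M(\mathbf D-\mathbf X).$$
Iterating, and using $\mathbf D-\mathbf X\succeq\mathbf 0$, we get $\mathbf D-\mathbf X\succeq\sum_{m\ge0}\mathcal M^m(\mathbf C)$. Hence
$$\|f\|^2-\|h\|^2=\boldsymbol\alpha^\top(\mathbf D-\mathbf X)\boldsymbol\alpha\ge\sum_c\boldsymbol\beta(c)^\top\mathbf C\,\boldsymbol\beta(c),$$
which is (9). □

**Proof of Proposition 4.** By (7) there are matrices $\mathbf K_1,\mathbf K_2,\mathbf K_3$ of operator norm at most 1 with
$$\hat{\mathbf P}=\mathbf K_1\mathbf D^{1/2},\qquad\hat{\mathbf S}=\boldsymbol\Theta\mathbf D^{1/2}\mathbf K_2,\qquad\mathbf B=\mathbf K_3\mathbf D^{1/2}.$$

(a) This follows from $\mathbf H_h=\mathbf K_1\boldsymbol\Theta\mathbf D\mathbf K_2$.

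(b) Both $\boldsymbol\Gamma$ and $\mathbf H_g$ have finite Frobenius norm, so the series $\langle\boldsymbol\Gamma,\mathbf H_g\rangle_F$ converges absolutely. By (8), its sum is $\langle f-h,g\rangle$. Since $\boldsymbol\Gamma=\mathbf K_3(\mathbf I-\boldsymbol\Theta)\mathbf D\mathbf V^\top$, we have $\|\boldsymbol\Gamma\|_{\rm op}\le\max_j(1-\theta_j)\mathfrak s_j$.

(c) If $\mathfrak s_j>\eta$, then $\mathfrak s_j(1-\theta_j^2)=\eta(1+\theta_j)\ge2\eta\theta_j$. Otherwise $\theta_j=0$. So $\mathbf D-\boldsymbol\Theta\mathbf D\boldsymbol\Theta\succeq2\eta\boldsymbol\Theta$, and (9) gives
$$\|f\|^2-\|h\|^2\ge2\eta\operatorname{tr}(\mathbf B^\top\mathbf B\boldsymbol\Theta).$$
The factorization $\mathbf H_h=(\hat{\mathbf P}\boldsymbol\Theta^{1/2})(\boldsymbol\Theta^{1/2}\mathbf D^{1/2}\mathbf K_2)$ and (7) give
$$2J(h)\le\operatorname{tr}(\hat{\mathbf P}^\top\hat{\mathbf P}\boldsymbol\Theta)+\operatorname{tr}(\boldsymbol\Theta\mathbf D)\le\operatorname{tr}(\mathbf B^\top\mathbf B\boldsymbol\Theta)+J(f).$$
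Part (b) gives $\langle f-h,g\rangle\le\eta J(g)$. Substituting these three bounds into the identity
$$\|h-g\|^2-\|f-g\|^2=2\langle f-h,g\rangle-\big(\|f\|^2-\|h\|^2\big)$$
yields (6).

(d) Use the last identity with $g=f$. We have $\langle f-h,f\rangle=\langle\boldsymbol\Gamma,\mathbf{PS}\rangle_F=\sum_{j>r}\mathfrak s_j\langle\mathbf B_{:,j},\mathbf P_{:,j}\rangle$. Together with (9), this gives
$$\|f-h\|^2\le\sum_{j>r}\mathfrak s_j\big(2\langle\mathbf B_{:,j},\mathbf P_{:,j}\rangle-\|\mathbf B_{:,j}\|^2\big)\le\sum_{j>r}\mathfrak s_j\|\mathbf P_{:,j}\|^2=\sum_{j>r}\mathfrak s_j^2 .\qquad□$$

Neither kind of truncation answers our question by itself.

**Example 6.** Take a binary symbol $\sigma$ and leaves $a,b$. For $x\in\{a,b\}$, let $t_x=\sigma(x,\sigma(x,\dots\sigma(x,x)))$ have $L$ leaves. Put $\varepsilon=L^{-1/4}$ and $f_x=\delta_a+\varepsilon\delta_{t_x}$. As $L\to\infty$, both functions tend to the one-state function $\delta_a$. Note that any damping satisfies $h(a)=\sum_j\theta_j\mathfrak s_j\mathbf U(*,j)\mathbf V(a,j)$.

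In $\mathbf H_{f_b}$, the row $*$ and the columns $a,t_b$ form a direct summand of norm $\sqrt{1+\varepsilon^2}$, whereas the column $b$ has norm $L^{1/4}$. For large $L$ this forces $\mathbf V(a,1)=0$, so the one-state truncation of $f_b$ vanishes at $a$. Thus truncation is discontinuous at $\delta_a$.

In $\mathbf H_{f_a}$, the column $a$ has norm at least $L^{1/4}$, and deleting it leaves a matrix of norm $\varepsilon$. So $\mathfrak s_1\ge L^{1/4}$ and $\mathfrak s_2\le\varepsilon$. Since $\mathfrak s_1|\mathbf U(*,1)|\le\|f_a\|$, we get
$$|1-\mathcal T_\eta f_a(a)|\le\eta\|f_a\|/\mathfrak s_1+\mathfrak s_2\to0 .$$
But $\mathcal T_\eta\delta_a=(1-\eta)_+\delta_a$. Thus $\mathcal T_\eta$ is discontinuous for every $\eta>0$.

## 4 Soft Thresholding of Tree Functions

Although one soft truncation is discontinuous, many small ones add up to a nonexpansive map. This is our main result.

**Theorem 7.** *For all $f,g\in\ell^2$ and $\tau>0$, the following hold.*

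*(i) $\|\mathcal S_\tau f-\mathcal S_\tau g\|\le\|f-g\|$.*

*(ii) If $f\in\mathcal B$, then $\|\mathcal S_\tau f-(\mathcal T_{\tau/m})^mf\|\le2\sqrt{\tau J(f)/m}$ for every $m\ge1$.*

*(iii) $\mathfrak s_j(\mathcal S_\tau f)\le(\mathfrak s_j(f)-\tau)_+$ for all $j$. In particular, $\operatorname{rank}(\mathcal S_\tau f)\le\#\{j:\mathfrak s_j(f)>\tau\}$.*

*(iv) $\mathcal S_\tau f$ is recognizable and has an SVTA, and*
$$\operatorname{rank}(\mathcal S_\tau f)\le\frac{\min\{\|f\|^2,\ \|f-\mathcal S_\tau f\|^2\}}{\tau^2}.$$

*(v) $\|f-\mathcal S_\tau f\|^2\le5\sum_j\mathfrak s_j(f)\min\{\mathfrak s_j(f),\tau\}$.*

In (iv), the function $f$ need not be recognizable, and $\mathbf H_f$ need not even be bounded.

### 4.1 Proof of Theorem 7

Part (i) is contained in Theorem 1.

**Proof of (ii).** We compare the discrete and continuous variational inequalities, as is done for the implicit Euler scheme in [18, 1]. Let $\eta=\tau/m$, $f_i=\mathcal T_\eta^if$ and $u_i=\mathcal S_{i\eta}f$. The functional $J$ is finite at all of these, by Proposition 4(a) and (5). Apply (6) to $f_i$ with $g=u_i$, and apply (4) to $u_i$ with time $\eta$ and $g=f_{i+1}$:
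$$\begin{aligned}
\|f_{i+1}-u_i\|^2-\|f_i-u_i\|^2&\le2\eta\big(J(u_i)-2J(f_{i+1})+J(f_i)\big),\\
\|f_{i+1}-u_{i+1}\|^2-\|f_{i+1}-u_i\|^2&\le2\eta\big(J(f_{i+1})-J(u_{i+1})\big).
\end{aligned}$$
The right-hand sides add up to $2\eta\big(J(u_i)-J(u_{i+1})+J(f_i)-J(f_{i+1})\big)$. Summing over $0\le i<m$ gives $\|f_m-u_m\|^2\le4\eta J(f)$. □

**Proof of (iii).** For $f\in\mathcal B$, Proposition 4(a) gives $\mathfrak s_j((\mathcal T_{\tau/m})^mf)\le(\mathfrak s_j(f)-\tau)_+$. The claim follows from (ii) and lower semicontinuity.

By (i) and lower semicontinuity, the claim passes from a sequence $f^{(m)}$ to its $\ell^2$ limit $f$ whenever $\limsup_m\mathfrak s_j(f^{(m)})\le\mathfrak s_j(f)$. We use this twice.

If $\|\mathbf H_f\|_F<\infty$, let $f^{(m)}\in\mathcal B$ be the restriction of $f$ to the trees of size at most $m$. By (1) the Hankel matrices converge in Frobenius norm, so their singular values converge.

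For general $f\in\ell^2$, let $f^{(m)}(t)=(1-1/m)^{|t|}f(t)$. Then (1) is finite for $f^{(m)}$. Its Hankel matrix is $\mathbf H_f$ multiplied on both sides by diagonal contractions, so $\mathfrak s_j(f^{(m)})\le\mathfrak s_j(f)$. □

For (iv) we introduce the *slope* of $J$. If $J(f)<\infty$, put
$$\nu(f)=\sup_{g\ne f}\frac{(J(f)-J(g))_+}{\|f-g\|},$$
and otherwise put $\nu(f)=\infty$. Any subgradient $\xi$ at $f$ satisfies $\nu(f)\le\|\xi\|$.

**Lemma 8.** *For every $f\in\ell^2$ and $\tau>0$, we have $\operatorname{rank}(f)\le\nu(f)^2$ and $\|f-\mathcal S_\tau f\|\le\tau\nu(f)$.*

*Proof.* Assume $\nu=\nu(f)<\infty$, and let $\Delta=J(f)-J(\mathcal S_\tau f)$. By (5), $\Delta\le\nu\|f-\mathcal S_\tau f\|\le\nu\sqrt{\tau\Delta}$. Hence $\Delta\le\tau\nu^2$, and (5) gives the second claim.

By (iii), $\Delta\ge\sum_j\min\{\mathfrak s_j(f),\tau\}$. So $\sum_j\min\{\mathfrak s_j(f)/\tau,1\}\le\nu^2$. As $\tau\to0$, the left-hand side increases to $\operatorname{rank}(f)$. □

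**Proof of (iv).** Taking $g=0$ and $g=\mathcal S_\tau f$ in (4) gives
$$\tau\|u'(\tau)\|\le\min\{\|f\|,\ \|f-\mathcal S_\tau f\|\}. \tag{10}$$
Since $-u'(\tau)$ is a subgradient at $\mathcal S_\tau f$, Lemma 8 gives $\operatorname{rank}(\mathcal S_\tau f)\le\|u'(\tau)\|^2$. Also $J(\mathcal S_\tau f)<\infty$, so $\mathcal S_\tau f\in\mathcal B$. □

**Proof of (v).** By (i) and (5), every $g\in\ell^2$ satisfies
$$\|f-\mathcal S_\tau f\|\le2\|f-g\|+\|g-\mathcal S_\tau g\|\le2\|f-g\|+\sqrt{\tau J(g)}.$$
For $f\in\mathcal B$ and $r\ge0$, let $g$ be the truncation of $f$ to $r$ states, with $g=f$ if $r\ge\operatorname{rank}(f)$. Proposition 4(a) and (d) give
$$\|f-\mathcal S_\tau f\|\le2\Big(\sum_{j>r}\mathfrak s_j(f)^2\Big)^{1/2}+\Big(\tau\sum_{j\le r}\mathfrak s_j(f)\Big)^{1/2}. \tag{11}$$
Both sides are continuous for the norm $\|\mathbf H_f\|_F$, so (11) holds whenever this norm is finite. In that case, take $r=\#\{j:\mathfrak s_j(f)>\tau\}$ and apply Cauchy–Schwarz. If the norm is infinite, then (11) and (v) are both trivial. □

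### 4.2 Algorithm and Consequences

Part (ii) is an algorithm. It uses exact minimization and the SVTA routine of [8], which we treat as exact subroutines.

---
**Algorithm 1** `SoftThreshold`

**Input:** An SVTA $A$ computing $f$, a threshold $\tau>0$, an accuracy $\varepsilon>0$
**Output:** A WTA within $\ell^2$ distance $\varepsilon$ of $\mathcal S_\tau f$, with at most $\#\{j:\mathfrak s_j(f)>\tau\}$ states

1: $m\leftarrow\max\{1,\lceil4\tau J(f)/\varepsilon^2\rceil\}$ and $\eta\leftarrow\tau/m$
2: **repeat** $m$ times
3: $\quad$ multiply row $j$ of every $\mathbf A^\sigma$ by $(1-\eta/\mathfrak s_j)_+$, using the current singular values
4: $\quad$ minimize $A$ and bring it to SVTA form
5: **return** $A$

---

No intermediate automaton is larger than the input. The number of rounds does not depend on the smallest singular value or on any spectral gap.

Nonexpansiveness lets us insert $\mathcal S_\tau$ into any contractive iteration without harming its convergence. The convergence argument is that of [3, Lemma 4.1].

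**Corollary 9.** *Let $\Psi:\ell^2\to\ell^2$ be Lipschitz with constant $\gamma<1$, with fixed point $f$, and let $e=\|f-\mathcal S_\tau f\|$. The iterates of $\mathcal S_\tau\circ\Psi$ are recognizable and converge at rate $\gamma$ to a function $h$ with*
$$\|h-f\|\le\frac{e}{1-\gamma},\qquad\operatorname{rank}(h)\le\Big(\frac{1+\gamma}{1-\gamma}\cdot\frac e\tau\Big)^2 .$$

*Proof.* The map $\mathcal S_\tau\circ\Psi$ is a $\gamma$-contraction. Its fixed point $h$ satisfies $\|h-f\|\le\gamma\|h-f\|+e$. Moreover $\|\Psi(h)-h\|\le(1+\gamma)\|h-f\|$, and we apply Theorem 7(iv) to $\Psi(h)$. □

Theorem 7 also improves on the estimates of [3] in their own setting. A tensor on a dimension tree with $E$ edges is a function supported on trees of one shape, with separate symbols at each node. Its Hankel matrix is the direct sum of its matricizations. Each state of the SVTA can be attached to one node, so $\mathcal T_\eta$ preserves this format, and hence so does $\mathcal S_\tau$. Suppose the $i$th singular value of every matricization is $O(i^{-1/q})$, with $1<q<2$. Then (v) bounds the error by $O(\sqrt E\,\tau^{1-q/2})$, whereas the bound in [3, Remark 3.6] is $O(E\,\tau^{1-q/2})$.

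Bound (v) is sharp up to its constant. Let $t$ be a unary tree with $L$ nodes. The value $g(t)$ occupies $L$ entries of $\mathbf H_g$ in distinct rows and columns, so $Lg(t)\le J(g)$, with equality on positive multiples of $\delta_t$. It follows that $\mathcal S_\tau\delta_t=(1-L\tau)_+\delta_t$. There are $L$ singular values equal to 1, so at $\tau=1/L$ the squared error and the sum in (v) both equal 1.

## 5 Stable Minimization with a Prescribed Number of States

To obtain $k$ states one could take $\tau=\mathfrak s_{k+1}(f)$, but this threshold is not continuous on $\ell^2$. We read the threshold off the trajectory instead. For $k\ge1$, define
$$\mu(f)=\sup_{\tau\ge0}\Big(\|f-\mathcal S_\tau f\|-\tfrac12\sqrt k\,\tau\Big),\qquad\tau(f)=\frac{2\mu(f)}{\sqrt k},\qquad\mathcal R_kf=\mathcal S_{\tau(f)}f .$$
Since $\mathcal S_\tau0=0$, we have $0\le\mu(f)\le2\|f\|$. Write $\|\mathbf H_f\|_q=(\sum_j\mathfrak s_j(f)^q)^{1/q}$ for the Schatten norm.

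**Theorem 10.** *For all $f,g\in\ell^2$, the following hold.*

*(i) $\mathcal R_kf$ is computed by a WTA with at most $k$ states.*

*(ii) $\|\mathcal R_kf-\mathcal R_kg\|\le5\|f-g\|$.*

*(iii) For every $r\ge0$,*
$$\|f-\mathcal R_kf\|\le4\Big(\sum_{j>r}\mathfrak s_j(f)^2\Big)^{1/2}+\frac1{\sqrt k}\sum_{j\le r}\mathfrak s_j(f).$$
*In particular, $\|f-\mathcal R_kf\|\le5\,k^{1/2-1/q}\|\mathbf H_f\|_q$ for all $q\in[1,2]$.*

*(iv) If $\nu(g)^2\le k/4$, then $\|f-\mathcal R_kf\|\le4\|f-g\|$. In particular, $\mathcal R_kg=g$.*

*Proof.* (i) For every $\tau\ge\tau(f)$,
$$\|f-\mathcal S_\tau f\|\le\mu(f)+\tfrac12\sqrt k\,\tau\le\sqrt k\,\tau . \tag{12}$$
By Theorem 7(iv), $\operatorname{rank}(\mathcal S_\tau f)\le k$ for $\tau>\tau(f)$. Lower semicontinuity extends this to $\tau=\tau(f)$.

(ii) By Theorem 7(i), $\mu$ is a supremum of 2-Lipschitz functions. So $|\tau(f)-\tau(g)|\le4\|f-g\|/\sqrt k$. Assume $\tau(f)\le\tau(g)$. By (10) and (12), the trajectory of $f$ has speed at most $\sqrt k$ after time $\tau(f)$. Therefore
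$$\|\mathcal R_kf-\mathcal R_kg\|\le\|\mathcal S_{\tau(f)}f-\mathcal S_{\tau(g)}f\|+\|\mathcal S_{\tau(g)}f-\mathcal S_{\tau(g)}g\|\le4\|f-g\|+\|f-g\| .$$

(iii) By (12), $\|f-\mathcal R_kf\|\le2\mu(f)$. The first bound follows from (11) and the inequality $\sqrt{\tau a}-\frac12\sqrt k\,\tau\le a/(2\sqrt k)$, valid for $a\ge0$.

For the second bound, take $r=k$ and put $M=\|\mathbf H_f\|_q$. Hölder's inequality gives $\sum_{j\le k}\mathfrak s_j\le k^{1-1/q}M$. Since $\mathfrak s_k\le k^{-1/q}M$, we also have $\sum_{j>k}\mathfrak s_j^2\le\mathfrak s_k^{2-q}M^q\le k^{1-2/q}M^2$.

(iv) Lemma 8 gives $\mu(g)=0$, so $2\mu(f)\le4\|f-g\|$. □

The rate in (iii) cannot be improved in general, even if stability is given up.

**Proposition 11.** *Suppose the alphabet contains two unary symbols and a leaf, and let $1\le q<2$. There is $c_q>0$ such that, for every $k\ge1$, some nonzero $f\in\mathcal B$ satisfies $\|f-g\|\ge c_qk^{1/2-1/q}\|\mathbf H_f\|_q$ for all $g$ of rank at most $k$.*

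*Proof.* Identify words over the two unary symbols with unary trees. Choose $m$ with $2k\le2^m<4k$, and let $f$ be the indicator function of the palindromes of length $2m$.

The matrix $\mathbf H_f$ is a direct sum of blocks, one for each position of the cut. For $i\le m$, the blocks at positions $i$ and $2m-i$ each have $2^i$ nonzero singular values, all equal to $2^{(m-i)/2}$. Hence
$$\|\mathbf H_f\|_q^q\le2\sum_{i=0}^m2^i\,2^{(m-i)q/2}\le\frac{8k}{1-2^{q/2-1}} .$$
The middle block is a permutation matrix of order $2^m$, and its entries are the values of $f$ on distinct trees. The same block of $\mathbf H_g$ has rank at most $k$. By the Eckart–Young theorem, $\|f-g\|^2\ge2^m-k\ge k$. □

## 6 Subgradients and Nuclear Norm Regularization

Lemma 8 shows that a finite slope forces recognizability. We now prove the converse and compute the slope, which also makes Theorem 10(iv) explicit. We then turn to regularized problems.

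### 6.1 The Slope of the Hankel Nuclear Norm

Let $\mathfrak C_2$ be the set of trees with two holes, ordered from left to right. Running a WTA on $c\in\mathfrak C_2$ with vectors $\mathbf x,\mathbf y$ in the holes gives a bilinear output, which we write $\mathbf x^\top\mathbf M(c)\,\mathbf y$.

**Theorem 12.** *For $f\in\ell^2$, the following are equivalent: $J$ has a subgradient at $f$; $\nu(f)<\infty$; $f$ is computed by an SVTA. In that case, if the SVTA has $n$ states,*
$$\nu(f)^2=n+2\sum_{c\in\mathfrak C\setminus\{*\}}\|\boldsymbol\Xi(c)\|_F^2+2\sum_{c\in\mathfrak C_2}\|\mathbf M(c)\|_F^2 . \tag{13}$$

*Proof.* A subgradient makes the slope finite, and a finite slope gives $f\in\mathcal B$ by Lemma 8. Conversely, let $f\in\mathcal B$. The case $f=0$ is trivial, so assume $f\ne0$ and fix an SVTA. For a node $v$ of $t$ with factorization $t=c[t']$, put
$$\xi_v(t)=\boldsymbol\alpha(c)^\top\mathbf D^{-1}\boldsymbol\omega(t')=(\mathbf{UV}^\top)(c,t'),\qquad\xi(t)=\sum_v\xi_v(t).$$
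We show that $\xi$ is a subgradient, that $\nu(f)=\|\xi\|$, and that $\|\xi\|^2$ is given by (13).

*Convergence.* Choose contexts $c_1,\dots,c_n$ and trees $t_1,\dots,t_n$ such that the $\boldsymbol\alpha(c_i)$ and the $\boldsymbol\omega(t_j)$ are bases of $\mathbb R^n$. The entries of $\boldsymbol\Xi(c)$ are fixed linear combinations of the numbers $\mathbf H_f(c_i[c],t_j)$, which are square-summable over $c$. So $\mathbf Z=\sum_c\boldsymbol\Xi(c)\boldsymbol\Xi(c)^\top$ converges. Splitting contexts at the root gives $\mathbf Z=\mathbf I+\mathcal L_{\mathbf D,\mathbf D}(\mathbf Z)$.

For $\mathbf X=\mathbf D+\varepsilon\mathbf Z$, equations (2) and (3) now give $\Phi(\mathbf X)=\mathbf X-\varepsilon\mathbf I+O(\varepsilon^2)$. Fixing a small $\varepsilon>0$, we find $\rho>1$ with $\rho\,\Phi(\mathbf X)\preceq\mathbf X$. Induction on depth yields $\sum_t\rho^{|t|}\boldsymbol\omega(t)\boldsymbol\omega(t)^\top\preceq\mathbf X$.

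The vector $\boldsymbol\alpha(c)$ is a fixed linear function of the values $f(c[t_j])$, and a tree $t$ has $|t|$ factorizations. So $\sum_c|c|^2\|\boldsymbol\alpha(c)\|^2$ is at most a constant times $\sum_t|t|^3f(t)^2$, which is finite. By Cauchy–Schwarz,
$$\sum_t|t|\Big(\sum_v|\xi_v(t)|\Big)^2\le\mathfrak s_n^{-2}\sum_{c,t'}(|c|+|t'|)^2\,\|\boldsymbol\alpha(c)\|^2\|\boldsymbol\omega(t')\|^2<\infty . \tag{14}$$
In particular $\xi\in\ell^2$ and $\|\mathbf H_\xi\|_F<\infty$.

*Upper bound on the slope.* If $J(g)<\infty$, then $\langle\xi,g\rangle=\langle\mathbf{UV}^\top,\mathbf H_g\rangle_F\le J(g)$, with equality for $g=f$. So $\xi$ is a subgradient, and $\nu(f)\le\|\xi\|$.

*Lower bound on the slope.* In $\xi(c[t])$, the terms from nodes of $t$ are linear in $\boldsymbol\alpha(c)$, and the other terms are linear in $\boldsymbol\omega(t)$. Hence $\mathbf H_\xi=\mathbf{PS}'+\mathbf P'\mathbf S$ for some $\mathbf P'\in\mathbb R^{\mathfrak C\times n}$ and $\mathbf S'\in\mathbb R^{n\times\mathfrak T}$. Restricting to the rows $c_i$ shows that $\|\mathbf S'\|_F<\infty$, and restricting to the columns $t_j$ shows that $\|\mathbf P'\|_F<\infty$.

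Since $\mathbf H_{f+\varepsilon\xi}=(\mathbf P+\varepsilon\mathbf P')(\mathbf S+\varepsilon\mathbf S')-\varepsilon^2\mathbf P'\mathbf S'$, there is a constant $\kappa$ with
$$J(f)+\varepsilon\|\xi\|^2\le J(f+\varepsilon\xi)\le\tfrac12\|\mathbf P+\varepsilon\mathbf P'\|_F^2+\tfrac12\|\mathbf S+\varepsilon\mathbf S'\|_F^2+O(\varepsilon^2)=J(f)+\kappa\varepsilon+O(\varepsilon^2).$$
This holds for both signs of $\varepsilon$, so $\kappa=\|\xi\|^2$. Letting $\varepsilon\to0$ from below gives $\nu(f)\ge\|\xi\|$.

*The formula.* Expand $\|\xi\|^2=\sum_t\sum_{v,w}\xi_v(t)\xi_w(t)$, which converges absolutely by (14). There are three kinds of terms.

- The terms with $v=w$ add up to $\|\mathbf{UV}^\top\|_F^2=n$.
- If $v$ is a proper ancestor of $w$, write $t=c'[c[t']]$ with $c\ne*$. The term is $(\mathbf x^\top\mathbf D^{-1}\mathbf N\mathbf y)(\mathbf x^\top\mathbf N\mathbf D^{-1}\mathbf y)$, where $\mathbf x=\boldsymbol\alpha(c')$, $\mathbf y=\boldsymbol\omega(t')$ and $\mathbf N=\boldsymbol\Xi(c)$.
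- If $v$ lies to the left of $w$, write $t=c[t',t'']$ with $c\in\mathfrak C_2$. The term has the same form, with $\mathbf x=\boldsymbol\omega(t')$, $\mathbf y=\boldsymbol\omega(t'')$ and $\mathbf N=\mathbf M(c)$.

In the last two cases, the matrices $\mathbf{xx}^\top$ and $\mathbf{yy}^\top$ each sum to $\mathbf D$. For fixed $c$, the terms therefore add up to $\operatorname{tr}(\mathbf N^\top\mathbf D^{-1}\mathbf D\,\mathbf N\mathbf D^{-1}\mathbf D)=\|\mathbf N\|_F^2$. Counting both orders of $(v,w)$ gives (13). □

### 6.2 Regularized Problems

The next corollary is an analog for automata of the familiar bound on the support of a Lasso solution (see e.g. [9]). The optimization ranges over all of $\ell^2$, with no recognizability assumed.

**Corollary 13.** *(i) Let $F:\ell^2\to\mathbb R$ and $\lambda>0$, and let $h$ be a local minimizer of $F+\lambda J$. Suppose that $F$ is $G$-Lipschitz near $h$, or that $F$ is differentiable at $h$ with $\|\nabla F(h)\|\le G$. Then $h$ is computed by a WTA with at most $G^2/\lambda^2$ states.*

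*(ii) Let $W$ be a finite set of trees of size at most $L$, having $N$ distinct subtrees in total. Any function minimizing $J$ subject to prescribed values on $W$ is computed by a WTA with at most $NL$ states.*

*Proof.* In both cases $J$ is finite at the minimizer $h$. By Lemma 8 it suffices to bound $\nu(h)$. Let $J(g)<\infty$.

(i) For small $\varepsilon>0$, convexity of $J$ and local minimality give
$$\lambda\varepsilon\big(J(h)-J(g)\big)\le F(h+\varepsilon(g-h))-F(h)\le\varepsilon G\|g-h\|+o(\varepsilon).$$
Hence $\nu(h)\le G/\lambda$.

(ii) Let $e$ equal $h-g$ on $W$ and zero elsewhere. Then $g+e$ is feasible, so $J(h)\le J(g)+J(e)$. The matrix $\mathbf H_e$ has at most $N$ nonzero columns. By (1), $J(e)\le\sqrt N\|\mathbf H_e\|_F\le\sqrt{NL}\,\|h-g\|$. □

For example, let $F(h)=\frac1m\sum_{i=1}^m\ell_i(h(t_i))$, with distinct trees $t_i$ and 1-Lipschitz losses $\ell_i$. Then every minimizer has at most $1/(m\lambda^2)$ states, whatever the alphabet and the sizes of the trees.

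For matrices, the gradient flow and the proximal map of the nuclear norm coincide. For automata they differ, and Theorem 7(iii) fails for the proximal map.

**Proposition 14.** *There are an alphabet, a function $f\in\mathcal B$ and $\lambda>0$ such that the minimizer of $\frac12\|h-f\|^2+\lambda J(h)$ has larger rank than $f$.*

*Proof.* Take words $x_1,x_2,y_1,y_2$ of lengths $1,26,1,26$, with all 54 letters distinct. The last letters of $y_1$ and $y_2$ are leaves, and the other letters are unary. For $\mathbf Y\in\mathbb R^{2\times2}$, let $h_{\mathbf Y}=\sum_{i,j}\mathbf Y_{ij}\delta_{x_iy_j}$.

The Hankel matrix of $h_{\mathbf Y}$ is the direct sum of one row listing the entries of $\mathbf Y$, 25 copies of the row $\mathbf Y_{2,:}$, the matrix $\mathbf Y$, and 25 copies of the column $\mathbf Y_{:,2}$. So
$$J(h_{\mathbf Y})=\|\mathbf Y\|_F+25\|\mathbf Y_{2,:}\|+\|\mathbf Y\|_*+25\|\mathbf Y_{:,2}\| .$$
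If $g$ is any function with $g(x_iy_j)=\mathbf Y_{ij}$, these blocks occur in $\mathbf H_g$ on disjoint rows and columns. Hence $J(g)\ge J(h_{\mathbf Y})$. For $f=h_{\mathbf F}$, the minimizer is therefore of the form $h_{\mathbf Y}$.

At $\mathbf Y=\begin{pmatrix}4&3\\3&4\end{pmatrix}$, the displayed function is differentiable, with gradient $\mathbf G=\mathbf Y/\sqrt{50}+\begin{pmatrix}1&15\\15&41\end{pmatrix}$. Define $\lambda$ by $1/\lambda=2-1/\sqrt{50}$, and put
$$\mathbf F=\mathbf Y+\lambda\mathbf G=\lambda\begin{pmatrix}9&21\\21&49\end{pmatrix}.$$
Then $h_{\mathbf Y}$ is the minimizer for $f=h_{\mathbf F}$. Since $\mathbf F$ has rank one and $\mathbf Y$ has rank two, $f$ has rank 52 and $h_{\mathbf Y}$ has rank 53. □

## 7 Conclusion

Approximate minimization of weighted tree automata can be made stable with absolute constants. Repeated small rescalings of the SVTA converge to the gradient flow of the Hankel nuclear norm. The limit is nonexpansive because the norm is convex, and it removes states because each rescaling lowers every singular value. On the Schatten classes $1\le q<2$, stability costs only a constant factor in the worst-case error.

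Two questions remain open. First, when the singular values decay faster than $1/j$, our error bounds are weaker than the bound for truncation, and the example at the end of Section 4 shows that this bias is real for $\mathcal S_\tau$. The map $\mathcal R_k$ fixes a function when the quantity (13) is at most $k/4$, and (13) can be much larger than the number of states. We do not know whether some map into $O(k)$-state automata, with an absolute Lipschitz constant, fixes every square-summable function of rank $k$.

Second, Algorithm 1 makes a number of SVTA computations that is polynomial in $1/\varepsilon$, and we have not analyzed its bit complexity. The rank drops at most $n$ times along the flow, so a higher-order integrator might need only polylogarithmically many computations in $1/\varepsilon$.

## References

[1] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition, 2008.

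[2] M. Bachmayr, T. Jin, P. Sachsenmaier, and F. Vismara. Iterative thresholding low-rank time integration for high-dimensional problems. arXiv:2608.06905, 2026.

[3] M. Bachmayr and R. Schneider. Iterative methods based on soft thresholding of hierarchical tensors. *Foundations of Computational Mathematics*, 17, 2017. Numbering as in arXiv:1501.07714.

[4] R. Bailly, X. Carreras, F. Luque, and A. Quattoni. Unsupervised spectral learning of WCFG as low-rank matrix completion. In *Conference on Empirical Methods in Natural Language Processing*, 2013.

[5] B. Balle, C. Lacroce, P. Panangaden, D. Precup, and G. Rabusseau. Optimal spectral-norm approximate minimization of weighted finite automata. In *International Colloquium on Automata, Languages, and Programming*, 2021.

[6] B. Balle and M. Mohri. Spectral learning of general weighted automata via constrained matrix completion. In *Advances in Neural Information Processing Systems*, 2012.

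[7] B. Balle, P. Panangaden, and D. Precup. Singular value automata and approximate minimization. *Mathematical Structures in Computer Science*, 2019.

[8] B. Balle and G. Rabusseau. Approximate minimization of weighted tree automata. *Information and Computation*, 282, 2022. Numbering as in the manuscript of September 2019.

[9] P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37(4), 2009.

[10] N. Blomberg, C. R. Rojas, and B. Wahlberg. Approximate regularization path for nuclear norm based $H_2$ model reduction. arXiv:1407.5820, 2014.

[11] S. Bozapalidis and O. Louscou-Bozapalidou. The rank of a formal tree power series. *Theoretical Computer Science*, 27:211–215, 1983.

[12] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[13] J.-F. Cai, E. J. Candès, and Z. Shen. A singular value thresholding algorithm for matrix completion. *SIAM Journal on Optimization*, 20(4), 2010.

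[14] A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk. Optimal stable nonlinear approximation. *Foundations of Computational Mathematics*, 22, 2022.

[15] L. Dai and K. Pelckmans. On the nuclear norm heuristic for a Hankel matrix recovery problem. arXiv:1207.4420, 2012.

[16] M. Fazel, H. Hindi, and S. Boyd. A rank minimization heuristic with application to minimum order system approximation. In *American Control Conference*, 2001.

[17] L. Grasedyck. Hierarchical singular value decomposition of tensors. *SIAM Journal on Matrix Analysis and Applications*, 31(4), 2010.

[18] R. H. Nochetto, G. Savaré, and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Communications on Pure and Applied Mathematics*, 53(5), 2000.

[19] L. Pernebo and L. M. Silverman. Model reduction via balanced state space representations. *IEEE Transactions on Automatic Control*, 27(2), 1982.

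[20] G. Rabusseau, B. Balle, and S. B. Cohen. Low-rank approximation of weighted tree automata. In *International Conference on Artificial Intelligence and Statistics*, 2016.

[21] P. Shah, B. N. Bhaskar, G. Tang, and B. Recht. Linear system identification via atomic norm regularization. arXiv:1204.0590, 2012.

[22] Y. Sun, S. Oymak, and M. Fazel. System identification via nuclear norm regularization. arXiv:2203.16673, 2022.
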